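\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The $\chi^{2}$ test with many linear constraints]{An elementary proof of asymptotic normality for the chi-square divergence with application to test of marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{chi-square divergence, linear constraints, sieves, Lindeberg method, marginal distributions}
\subjclass{62G10, 62E20, 60F05}

\begin{abstract}
We give a short proof of the theorem of Broniatowski and Leorato on the asymptotic normality of the dual $\chi^{2}$ statistic for a growing number of linear constraints. It rests on one Taylor expansion and one variance computation. No strong approximation, martingale limit theorem or Berry--Esseen bound is needed, and one of the two growth conditions in the theorem turns out to be superfluous.

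As an application, the test of marginal distributions based on $k$ constraints is shown to be valid in every fixed dimension when $k^{3}/n\rightarrow0$.
\end{abstract}

\maketitle

\section{Introduction}

A hypothesis given by infinitely many linear constraints can be tested by retaining $k=k(n)$ of them, with $k$ increasing with the sample size $n$. Broniatowski and Leorato \cite{BL} do so with an estimate $\chi_{n,k}^{2}$ of the $\chi^{2}$ divergence, obtained by duality. Their main limit theorem, Theorem 3.7 in \cite{BL}, asserts that under the null hypothesis
\begin{equation}
\frac{n\chi_{n,k}^{2}-k}{\sqrt{2k}}\overset{d}{\longrightarrow}N(0,1).\label{limit}
\end{equation}
The constraints are taken from a Koml\'os--Major--Tusn\'ady (KMT) class with rate $\delta_{n}$. With $\lambda_{1,k}$ the least eigenvalue of their covariance matrix, it is assumed that $k\rightarrow\infty$ and
\begin{align}
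\lambda_{1,k}^{-1/2}\,k^{1/2}\,\delta_{n}\log n & \rightarrow0,\label{B}\\
\lambda_{1,k}^{-1}\,k^{3/2}\,n^{-1/2} & \rightarrow0.\label{D}
\end{align}
The proof in \cite{BL} couples the empirical process with a Brownian bridge and expands the inverse of the empirical covariance matrix in a series.

Limits like (\ref{limit}) are also known for empirical likelihood; see \cite{DIN}, \cite{HMV}, \cite{PS13}. The usual argument has two steps. The empirical covariance matrix is first replaced by the true one. This leaves the squared norm $|W|^{2}$ of a standardized sum in $\mathbb{R}^{k}$, and the main work is to prove a central limit theorem for it. We keep this plan, and our first step is the customary one (compare Section 6 of \cite{PS13}).

For the second step, Peng and Schick \cite{PS18} rely on the martingale central limit theorem. One may also invoke the Berry--Esseen bound for balls of Bentkus \cite{Bentkus} (see also Rai\v{c} \cite{Raic}), or the recent sharp bound of Naumov, Samsonov, Spokoiny and Ulyanov \cite{NSSU}; these are much deeper than (\ref{limit}). Closest to our approach are the Gaussian comparison arguments of Xu, Zhang and Wu \cite{XZW}, whose bounds involve moments of inner products of the summands, and of Pouzo \cite{Pouzo}, who uses Lindeberg interpolation with $k$ growing more slowly than $n^{1/4}$.

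This note shows that the plainest form of Lindeberg's method \cite{Lindeberg} is enough. If $g$ is smooth with \emph{compact support}, the function $x\mapsto g((|x|^{2}-k)/\sqrt{2k})$ vanishes outside a shell of radius about $\sqrt{k}$, and its third derivatives are bounded independently of $k$. Hence $|W|^{2}$ need not be split into diagonal and off-diagonal parts, and no moment of the intermediate sums has to be estimated. The resulting error has the same order as our bound for the first step, and (\ref{D}) makes both tend to zero.

Applying Lindeberg's method to smooth functions of a norm is a classical device, found for instance in Kuelbs and Kurtz \cite{KK}, and Lemma \ref{lem:swap} below is an easy smooth counterpart of the bound in \cite{Bentkus}. What we contribute is the resulting short route to the theorem of \cite{BL}. Besides standard inequalities, it uses only Slutsky's lemma and the central limit theorem for i.i.d.\ real variables.

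Section 2 reduces the statistic to $|W|^{2}$. Section 3 proves (\ref{limit}) under a single moment condition and deduces the theorem of \cite{BL}, without (\ref{B}). Section 4 treats the test of marginal distributions.

\section{The statistic and its reduction}

\subsection{Notation}

Let $X_{1},\ldots,X_{n}$ be i.i.d.\ with law $P$ on $\mathbb{R}^{d}$ and empirical measure $P_{n}$, and write $Qf=\int f\,dQ$. Given a class $\mathcal{F}$ of functions and a signed measure $Q_{0}$ of total mass $1$, the null hypothesis is
\[
H0:\quad Pf=Q_{0}f\quad\text{for all }f\in\mathcal{F}.
\]
It is assumed to hold throughout. For $\mathcal{F}_{n}=\{f_{1},\ldots,f_{k}\}\subset\mathcal{F}$, the statistic of \cite{BL} is
\begin{equation}
\chi_{n,k}^{2}=\sup_{f}\Big\{(Q_{0}-P_{n})f-\frac{1}{4}P_{n}f^{2}\Big\},\label{def}
\end{equation}
where $f$ runs over the linear span of $1,f_{1},\ldots,f_{k}$.

Let $S_{k}$ be the covariance matrix of $\underline{f}=(f_{1},\ldots,f_{k})^{\top}$ under $P$. Its least eigenvalue $\lambda_{1,k}$ is supposed positive, as (\ref{D}) requires. Put
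\[
y(x)=S_{k}^{-1/2}\big(\underline{f}(x)-P\underline{f}\big),\qquad Y_{i}=y(X_{i}),\qquad W=\frac{1}{\sqrt{n}}\sum_{i=1}^{n}Y_{i}.
\]
The $Y_{i}$ are i.i.d., centered, with covariance matrix $I$. Denoting by $|\cdot|$ the Euclidean norm, we have $E|W|^{2}=E|Y_{1}|^{2}=k$. Both errors will be measured by
\begin{equation}
\varepsilon_{n}=\sqrt{k\mu/n},\qquad\text{where }\mu=E|Y_{1}|^{4}.\label{eps}
\end{equation}
Note that $\mu\geq k^{2}$ by Jensen's inequality.

\subsection{Removing the empirical covariance}

\begin{lem}\label{lem:cov}
If $\varepsilon_{n}\rightarrow0$, then $(n\chi_{n,k}^{2}-|W|^{2})/\sqrt{k}=O_{P}(\varepsilon_{n})$.
\end{lem}

\begin{proof}
The functions in (\ref{def}) are those of the form $f=c-2n^{-1/2}a^{\top}y$, with $c\in\mathbb{R}$ and $a\in\mathbb{R}^{k}$. Under $H0$ we have $Q_{0}y=0$, so $n(Q_{0}-P_{n})f=2a^{\top}W$. The minimum of $P_{n}f^{2}$ over $c$ is the empirical variance of $f$. Therefore
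\begin{equation}
n\chi_{n,k}^{2}=\sup_{a}\big\{2a^{\top}W-a^{\top}Va\big\},\qquad V=\frac{1}{n}\sum_{i=1}^{n}Y_{i}Y_{i}^{\top}-\frac{1}{n}WW^{\top}.\label{dual}
\end{equation}
Let $\eta$ be the Frobenius norm of $V-I$. The matrices $Y_{i}Y_{i}^{\top}-I$ are independent and centered, with mean squared Frobenius norm $\mu-k$. Hence
\[
E\eta\leq\sqrt{\frac{\mu-k}{n}}+\frac{k}{n}\leq2\sqrt{\frac{\mu}{n}}=\frac{2\varepsilon_{n}}{\sqrt{k}},
\]
and $\eta\leq1/2$ with probability tending to one. On that event, since $|a^{\top}Va-|a|^{2}|\leq\eta|a|^{2}$, the supremum in (\ref{dual}) lies between $|W|^{2}/(1+\eta)$ and $|W|^{2}/(1-\eta)$. Thus
\[
\frac{\big|n\chi_{n,k}^{2}-|W|^{2}\big|}{\sqrt{k}}\leq2\,\big(\sqrt{k}\,\eta\big)\,\frac{|W|^{2}}{k}.
\]
By Markov's inequality $\sqrt{k}\,\eta=O_{P}(\varepsilon_{n})$ and $|W|^{2}/k=O_{P}(1)$.
\end{proof}

\section{Test of a growing number of linear constraints}

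\subsection{Comparison with a Gaussian vector}

Let $G$ be a standard normal vector in $\mathbb{R}^{k}$, and set $q(x)=(|x|^{2}-k)/\sqrt{2k}$.

\begin{lem}\label{lem:swap}
Let $g$ be a smooth function vanishing outside $[-R,R]$, where $R\geq1$, and let $L=8\Vert g'''\Vert_{\infty}+6\Vert g''\Vert_{\infty}$. If $k\geq2R^{2}$, then
\[
\big|Eg(q(W))-Eg(q(G))\big|\leq L\,\varepsilon_{n}/2.
\]
\end{lem}

\begin{proof}
Write $H=g\circ q$. Fix $x,v\in\mathbb{R}^{k}$ and put $u(t)=q(x+tv)$, so that
\[
u'=\sqrt{2/k}\;(x+tv)^{\top}v,\qquad u''=\sqrt{2/k}\;|v|^{2},\qquad u'''=0,
\]
and
\[
\frac{d^{3}}{dt^{3}}H(x+tv)=g'''(u)\,(u')^{3}+3g''(u)\,u'u''.
\]
This is zero unless $|u|\leq R$. In that case $|x+tv|^{2}\leq k+R\sqrt{2k}\leq2k$, so $|u'|\leq2|v|$. Also $u''\leq|v|^{2}$, since $k\geq2$. The third derivative is thus bounded by $L|v|^{3}$ everywhere, and Taylor's formula gives
\begin{equation}
\Big|H(x+v)-H(x)-v^{\top}\nabla H(x)-\frac{1}{2}v^{\top}\nabla^{2}H(x)\,v\Big|\leq\frac{L}{6}|v|^{3}.\label{taylor}
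\end{equation}

Take independent copies $G_{1},\ldots,G_{n}$ of $G$, independent of the sample, and let
\[
U_{i}=n^{-1/2}(Y_{1}+\cdots+Y_{i-1}+G_{i+1}+\cdots+G_{n}).
\]
Since $n^{-1/2}\sum_{i}G_{i}$ has the law of $G$,
\[
EH(W)-EH(G)=\sum_{i=1}^{n}\Big\{EH\big(U_{i}+n^{-1/2}Y_{i}\big)-EH\big(U_{i}+n^{-1/2}G_{i}\big)\Big\}.
\]
Expand both terms at $U_{i}$ by (\ref{taylor}). The vectors $Y_{i}$ and $G_{i}$ are independent of $U_{i}$ and have the same mean and covariance, so the polynomial parts cancel. This leaves
\[
|EH(W)-EH(G)|\leq\frac{L}{6\sqrt{n}}\big(E|Y_{1}|^{3}+E|G|^{3}\big).
\]
By the Cauchy--Schwarz inequality $E|Y_{1}|^{3}\leq\sqrt{k\mu}$. Likewise $E|G|^{3}\leq\sqrt{3k\mu}$, because $E|G|^{4}=k(k+2)\leq3\mu$. The claim follows, as $1+\sqrt{3}\leq3$.
\end{proof}

\subsection{The limit law under $H0$}

\begin{thm}\label{th:moment}
If $k\rightarrow\infty$ and $\varepsilon_{n}\rightarrow0$, then (\ref{limit}) holds under $H0$.
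\end{thm}

\begin{proof}
The variable $q(G)$ is a standardized sum of $k$ i.i.d.\ squared normal variables, so it converges in distribution to $Z\sim N(0,1)$. By Lemma \ref{lem:swap}, $Eg(q(W))\rightarrow Eg(Z)$ for every smooth $g$ with compact support. The limit law being a probability measure, this means that $q(W)$ converges in distribution to $Z$. Lemma \ref{lem:cov} and Slutsky's lemma give (\ref{limit}).
\end{proof}

\subsection{The case of KMT classes}

It remains to check that the hypotheses of \cite{BL} imply $\varepsilon_{n}\rightarrow0$. Let $\gamma_{n}(f)=\sqrt{n}(P_{n}-P)f$. Recall that a $P$-Brownian bridge is a centered Gaussian process with covariance $Pfh-Pf\,Ph$.

\begin{defn}
The class $\mathcal{F}$ is $KMT(\delta_{n};P)$ when the $P$-Brownian bridge on $\mathcal{F}$ has a version with bounded, uniformly continuous paths, and there are versions $B_{n}^{0}$ of it and positive constants $b,c,\theta$ such that, for all $t>0$,
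\begin{equation}
\Pr\Big\{\sup_{f\in\mathcal{F}}|\gamma_{n}(f)-B_{n}^{0}(f)|\geq\delta_{n}(t+b\log n)\Big\}\leq ce^{-\theta t}.\label{KMT}
\end{equation}
\end{defn}

We use (\ref{KMT}) at one fixed sample size only, to bound a fourth moment.

\begin{thm}\label{th:main}
Let $\mathcal{F}$ be $KMT(\delta_{n};P)$ for some sequence $\delta_{n}$. Assume that $k\rightarrow\infty$ and that (\ref{D}) holds. Then, under $H0$,
\[
\frac{n\chi_{n,k}^{2}-k}{\sqrt{2k}}\overset{d}{\longrightarrow}N(0,1).
\]
\end{thm}

\begin{proof}
Fix $N$ for which (\ref{KMT}) holds. As the bridge has a version with bounded paths, there is an $r$ with $\Pr\{|B_{N}^{0}(f)|\leq r\}\geq1/2$ for all $f\in\mathcal{F}$. The centered normal variables $B_{N}^{0}(f)$ therefore have bounded variances, and so are bounded in $L^{4}$. By (\ref{KMT}) the differences $\gamma_{N}(f)-B_{N}^{0}(f)$ are bounded in $L^{4}$ too, and hence so are the $\gamma_{N}(f)$. Since $f(X_{1})-Pf=\sqrt{N}\,E[\gamma_{N}(f)\mid X_{1}]$, Jensen's inequality gives
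\begin{equation}
K:=\sup_{f\in\mathcal{F}}P(f-Pf)^{4}<\infty.\label{K}
\end{equation}

Now $|y|^{2}\leq\lambda_{1,k}^{-1}\sum_{j=1}^{k}(f_{j}-Pf_{j})^{2}$, so $\mu\leq K\lambda_{1,k}^{-2}k^{2}$ by the Cauchy--Schwarz inequality. Thus
\[
\varepsilon_{n}\leq\sqrt{K}\;\lambda_{1,k}^{-1}\,k^{3/2}\,n^{-1/2}\rightarrow0,
\]
and Theorem \ref{th:moment} applies.
\end{proof}

\begin{rem}
Theorem \ref{th:main} contains Theorem 3.7 of \cite{BL}. That statement assumes in addition (\ref{B}), the existence of an envelope, and that the $\mathcal{F}_{n}$ are nested. None of these was used. The proof also shows that the KMT property can be replaced by (\ref{K}).
\end{rem}

\begin{rem}
For $|W|^{2}$ alone the condition $\varepsilon_{n}\rightarrow0$ is not optimal; see \cite{PS18}, \cite{XZW} and \cite{NSSU}. Those finer results would not improve Theorem \ref{th:moment} by this route, since Lemma \ref{lem:cov} already calls for $\varepsilon_{n}\rightarrow0$.
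\end{rem}

\section{Application: a test on the marginal laws}

Let $P$ be a law on $[0,1]^{d}$, with $d$ fixed, and let $H0$ state that its marginals are uniform. This is the example of Section 3.3 in \cite{BL}, which draws on Bickel, Ritov and Wellner \cite{BRW}. Choose a grid $0=u_{0}<u_{1}<\cdots<u_{m+1}=1$ and let $\mathcal{F}_{n}$ consist of the $k=md$ indicators of the sets $\{x_{j}\leq u_{i}\}$, for $1\leq i\leq m$ and $1\leq j\leq d$. Denote by $p$ the smallest length of the $m+1$ cells of the grid.

\begin{thm}\label{th:marg}
Assume that $P$ has a density bounded below by $\alpha>0$ and that $\liminf_{n}kp>0$. If $k\rightarrow\infty$ and $k^{3}/n\rightarrow0$, then (\ref{limit}) holds under $H0$.
\end{thm}

\begin{proof}
A function $h=a^{\top}(\underline{f}-P\underline{f})$ can be written $h(x)=\sum_{j}h_{j}(x_{j})$, where each $h_{j}$ is constant on the cells and $\int_{0}^{1}h_{j}=0$. The summands are orthogonal for Lebesgue measure. Hence, for every $x\in[0,1]^{d}$,
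\begin{equation}
Ph^{2}\geq\alpha\sum_{j=1}^{d}\int_{0}^{1}h_{j}^{2}\geq\alpha p\sum_{j=1}^{d}h_{j}(x_{j})^{2}\geq\frac{\alpha p}{d}\,h(x)^{2}.\label{point}
\end{equation}
In particular $Ph^{2}=0$ forces every $h_{j}$ to vanish, that is $a=0$, so $S_{k}$ is nonsingular.

Fix $x$ and take $h=y(x)^{\top}y$, for which $Ph^{2}=h(x)=|y(x)|^{2}$. Then (\ref{point}) yields $|y(x)|^{2}\leq d/(\alpha p)$. Consequently $\mu\leq kd/(\alpha p)$ and
\[
\varepsilon_{n}^{2}\leq\frac{d\,k^{2}}{\alpha pn}=O(k^{3}/n).
\]
Theorem \ref{th:moment} completes the proof.
\end{proof}

\begin{rem}
Theorem \ref{th:marg} covers both Theorem 3.13 of \cite{BL}, which requires $k^{7}/n\rightarrow0$, and Theorem 3.15 of \cite{BL}, which requires $d=2$ and $k^{3}(\log n)^{2}/n\rightarrow0$. The grid condition in \cite{BL} is displayed for the interior cells but is applied there to the two end cells as well, and we have read it in this way. Some condition on the end cells is necessary: if $nu_{1}\rightarrow0$, then with probability tending to one no observation falls in $\{x_{1}\leq u_{1}\}$, and the supremum in (\ref{def}) is infinite.
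\end{rem}

\begin{thebibliography}{99}

\bibitem{Bentkus}
V.~Bentkus.
\newblock On the dependence of the Berry--Esseen bound on dimension.
\newblock {\em J. Statist. Plann. Inference}, 113:385--402, 2003.

\bibitem{BRW}
P.J. Bickel, Y.~Ritov, and J.A. Wellner.
\newblock Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions.
\newblock {\em Ann. Statist.}, 19:1316--1346, 1991.

\bibitem{BL}
M.~Broniatowski and S.~Leorato.
\newblock An estimation method for the chi-square divergence with application to test of hypotheses.
\newblock arXiv version, January 2011.

\bibitem{DIN}
S.G. Donald, G.W. Imbens, and W.K. Newey.
\newblock Empirical likelihood estimation and consistent tests with conditional moment restrictions.
\newblock {\em J. Econometrics}, 117:55--93, 2003.

\bibitem{HMV}
N.L. Hjort, I.W. McKeague, and I.~Van Keilegom.
\newblock Extending the scope of empirical likelihood.
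\newblock {\em Ann. Statist.}, 37:1079--1111, 2009.

\bibitem{KK}
J.~Kuelbs and T.~Kurtz.
\newblock Berry--Esseen estimates in Hilbert space and an application to the law of the iterated logarithm.
\newblock {\em Ann. Probab.}, 2:387--407, 1974.

\bibitem{Lindeberg}
J.W. Lindeberg.
\newblock Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\newblock {\em Math. Z.}, 15:211--225, 1922.

\bibitem{NSSU}
A.~Naumov, S.~Samsonov, V.~Spokoiny, and V.~Ulyanov.
\newblock Effective-dimension bounds in the central limit theorem for Euclidean balls.
\newblock arXiv:2610.12722, 2026.

\bibitem{PS13}
H.~Peng and A.~Schick.
\newblock Empirical likelihood approach to goodness of fit testing.
\newblock {\em Bernoulli}, 19:954--981, 2013.

\bibitem{PS18}
H.~Peng and A.~Schick.
\newblock Asymptotic normality of quadratic forms with random vectors of increasing dimension.
\newblock {\em J. Multivariate Anal.}, 164:22--39, 2018.

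\bibitem{Pouzo}
D.~Pouzo.
\newblock Bootstrap consistency for quadratic forms of sample averages with increasing dimension.
\newblock {\em Electron. J. Stat.}, 9:3046--3097, 2015.

\bibitem{Raic}
M.~Rai\v{c}.
\newblock A multivariate Berry--Esseen theorem with explicit constants.
\newblock {\em Bernoulli}, 25:2824--2853, 2019.

\bibitem{XZW}
M.~Xu, D.~Zhang, and W.B. Wu.
\newblock $L^{2}$ asymptotics for high-dimensional data.
\newblock arXiv:1405.7244, 2014.

\end{thebibliography}

\end{document}
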